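# The Cost of Two-Stage Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel filtering (Connault, 2018) is a two-stage method: it simulates from the model and fixes a basis before it sees the data. This paper determines the worst-case cost of that design over the models covered by Connault's accuracy theorem. Suppose that the filter forgets at rate $\rho$ in kernel norm, and that the likelihood of an observation varies across states by at most a factor $\beta$. Put $\gamma=2+\log\beta/\log(1/\rho)$. Then: (1) up to logarithms, $\epsilon^{-\gamma}$ simulator calls and basis elements give error $\epsilon$ at all dates and on all observation paths, on any Polish state space, provided that the measurement density can be evaluated or the observation space is finite; (2) no two-stage method can lower either exponent, even for states in $\mathbb Z^2$ with a product of modified Laplace kernels. The particle filter has exponent 2 on the same models. A gap remains when the error is averaged over the data: for $q$-valued observations, the sharp exponent for simulator calls is then $2+\log q/\log(1/\rho)$.

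## 1 Introduction

A nonlinear filter $\mu_t$, the law of a hidden state $X_t$ given observations $y_{1:t}$, is usually computed by simulation. A particle filter simulates as the data arrive. A *two-stage* filter does all its simulation in advance and reuses the result for every date and every data set.

The kernel filter of Connault (2018) is of the second kind. Its pre-data stage picks a basis of probability measures and approximates the model in that basis. Theorem 1 of that paper bounds the filtering error, uniformly in time and on any Polish state space, in terms of the errors made in the pre-data stage. It does not say how many basis elements or simulations a given accuracy requires. One might hope to complete it with the dimension-free Monte Carlo rate that particle filters enjoy.

This paper shows that no such completion exists, and finds the rate that replaces it. Two numbers matter: the forgetting rate $\rho$, and the largest factor $\beta$ by which one observation can favor one state over another. The worst-case cost of accuracy $\epsilon$ has exponent

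$$\gamma=2+\frac{\log\beta}{\log(1/\rho)}.$$

For $\beta=2$ and $\rho=0.9$ this is about $8.6$, against $2$ for the particle filter.

The formula has a simple reading. At accuracy $\epsilon$, the last $L\approx\log(1/\epsilon)/\log(1/\rho)$ observations matter. They can move the posterior onto a set of prior probability $\beta^{-L}$. A method that does not yet know which set this will be must place $\epsilon^{-2}$ draws in each of them. Theorem 1 shows that this many draws suffice for all observation paths at once, if the density is available or the observation space is finite. Theorem 2 shows that there are models in which nothing does better. It allows adaptive simulation, arbitrary basis vectors and unlimited computation.

Connault also suggests studying accuracy on average over the data. Theorem 3 does so. It gives the sharp exponent for simulator calls and grid sizes over models with $q$-valued observations, for every $\rho$. For integer $\beta\ge2$ and $\rho\le1/2$, it shows that averaging only replaces $\beta$ by $(1+\beta)^2/4\beta$ in these two costs.

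Filters prepared in advance include the quantization filters of Pagès and Pham (2005) and the discretization filter of Farmer (2017), whose rates depend on the dimension. They also include the kernel Bayes filter of Fukumizu et al. (2013) and amortized neural filters such as Cui et al. (2026). Al-Jarrah et al. (2024) combine offline learning with a finite observation window, as Theorem 1 does. Rust (1997) obtains dimension-free rates from a fixed random grid in dynamic programming, using regular transition densities. Time-uniform bounds for particle filters go back to Del Moral and Guionnet (2001). The closest work on lower bounds concerns importance sampling and particle weights: see Bickel et al. (2008), Agapiou et al. (2017), Chatterjee and Diaconis (2018) and, for particles that are never resampled, Du et al. (2021). Those results are about particular estimators. I know of no earlier sharp bound over all two-stage methods in terms of the forgetting rate. Borrowed techniques are credited where they are used.

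## 2 Two-Stage Filters

The state space $E_x$ is Polish. It carries a continuous kernel $k$ with $k(x,x)\le1$ and reproducing kernel Hilbert space $H$. Measures are identified with their kernel embeddings, so that

$$\|\mu-\mu'\|=\sup_{\|f\|_H\le1}|\mu f-\mu'f|.$$

Probability measures have norm at most one, and $\sup|f|\le\|f\|_H$. Following Connault, the kernel is *characteristic* if this norm metrizes weak convergence of probability measures. It *has constants* if $1\in H$, and *has products* if $\|fg\|_H\le c_M\|f\|_H\|g\|_H$.

The model is

$$X_0\sim\nu,\qquad X_t\sim A(X_{t-1},\cdot),\qquad Y_t\sim B(X_t,dy)=b(X_t,y)\lambda(dy)\quad(t\ge1),$$

with observations in $E_y$. When $E_y$ is finite, $\lambda$ is counting measure. Write $b_y=b(\cdot,y)$. Let $\Phi_{y_{1:t}}(\mu)$ be the filter at date $t$ when $X_0\sim\mu$, so that $\mu_t=\Phi_{y_{1:t}}(\nu)$.

A *call* returns one independent draw from $\nu$, or from $A(x,\cdot)$ or $B(x,\cdot)$ at a state $x$ chosen by the caller.

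**Definition 1:**

(i) A *two-stage filter with $N$ calls* makes at most $N$ calls, possibly in an adaptive and randomized way, before seeing the data. Its output $\hat\mu_t\in H$ is any measurable function of $y_{1:t}$ and the results of this stage.

(ii) A filter has *basis size $n$* if all its outputs lie in the span of $n$ vectors of $H$, possibly random, chosen before seeing the data. It has *grid size $n$* if these vectors are Dirac measures.

Both the full-rank and the low-rank kernel filter fall under (i) and (ii). The upper bounds below are attained by the following simpler method, which is importance sampling on a moving window.

```
tuning parameters: m, L

for i=1:m
  x[i,0] = rand(ν)
  for j=1:L
    x[i,j] = rand(A, x[i,j-1])
  end
end
return x
```

Algorithm 1: window filter. Pre-data stage.

```
inputs: x, y[1:t]

d = min(t,L)
for i=1:m
  w[i] = prod(b(x[i,j], y[t-d+j]) for j=1:d)
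end
return sum(w[i] * dirac(x[i,d]) for i=1:m) / sum(w)
```

Algorithm 1: window filter. Post-data stage.

When $E_y$ is finite there is a *simulation-only version*. In the pre-data stage it draws $m'$ observations at each simulated state, and it replaces $b$ by their empirical frequencies. If all weights vanish, it uses equal weights.

## 3 Theory: sharp cost exponents

### 3.1 Assumptions and the particle benchmark

The model assumptions are those of Connault's Theorem 1, with his numbering. They are imposed on every observation path. His (A1–4) describe the errors of the pre-data stage and play no role here.

(A5) The conditional law of $X_{t+1}$ given $Y_{t+1}$ and $y_{1:t}$ has a kernel embedding $D^\alpha W$. Here $D$ is the covariance operator of the law of $Y_{t+1}$ given $y_{1:t}$, for a kernel on $E_y$, $\alpha\in(0,1]$, and $W$ has Hilbert–Schmidt norm at most $c_W$.

(A6) $b_y$ is positive, belongs to $H$, and $\|b_y\|_H\le c_b\inf b_y$.

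(A7) The likelihood $p(x)=p(y_{1:t}\mid X_0=x)$ belongs to $H$, and $\|p\|_H\le c_p\inf p$.

(A8) The conditional law $Q_t(x,\cdot)$ of $X_t$ given $X_0=x$ and $y_{1:t}$ satisfies, for probability measures $\mu,\mu'$,
$$\|\mu Q_t-\mu'Q_t\|\le c_Q\rho^t\|\mu-\mu'\|,\qquad c_Q\ge1,\quad 0<\rho<1.$$

Connault writes (A8) as a bound on $\|Q_t\|$. Since $Q_t1=1$, it has to be read on differences of probability measures, which is how his Lemma 17 uses it. We also name the likelihood ratio:

(L) $\sup b_y\le\beta\inf b_y$ for every $y$, where $\beta>1$.

This is no extra restriction, since (A6) implies (L) for any $\beta\ge c_b$.

Call a model *regular* if its kernels are characteristic with constants and products, and (A5–8) hold.

**Lemma 1: Particle benchmark**
*In a regular model satisfying (L), the bootstrap particle filter with $n$ particles satisfies*
$$\sup_{t,\,y_{1:t}}\mathbb E\|\hat\mu_t-\mu_t\|\le Cn^{-1/2}.$$
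*For any given $t$ and $y_{1:t}$, expected error $\epsilon<1/2$ can be reached with $C\epsilon^{-2}\log(1/\epsilon)$ calls made after seeing the data.*

This is standard. All proofs are in section 5.

### 3.2 Accuracy on all observation paths

Recall that $\gamma=2+\log\beta/\log(1/\rho)$.

**Theorem 1: Upper bound**
*Assume (A6), (A8) and (L). For every $\epsilon\in(0,1/2)$, the window filter can be tuned so that*
$$\mathbb E\sup_{t,\,y_{1:t}}\|\hat\mu_t-\mu_t\|\le\epsilon,$$
*with number of calls and grid size at most $C\epsilon^{-\gamma}\log^{12}(1/\epsilon)$. The constant depends only on $c_b,c_Q,\beta,\rho$. If $E_y$ is finite, the same holds for the simulation-only version, with $C$ depending also on $|E_y|$ and $\inf b$.*

**Theorem 2: Lower bounds**
*Fix $\beta>1$, $\rho\in(0,1)$ and $0<\gamma'<\gamma$. There are $c>0$ and a family of regular models satisfying (A8) with this $\rho$ and (L) with this $\beta$, for which (i) and (ii) below hold. The models share their constants, their initial law, a finite observation space, a measurement kernel, and a state space $E_x\subset\mathbb Z^2$ with kernel*
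$$k(x,x')=\prod_{i=1}^2\left(0.9e^{-|x_i-x_i'|}+0.1\right).\tag{1}$$

*(i) There is one model in the family on which, for every $n\ge1$, every filter with basis size $n$ satisfies*
$$\sup_{t,\,y_{1:t}}\mathbb E\|\hat\mu_t-\mu_t\|\ge c\,n^{-1/\gamma'},$$
*even if the filter knows the model.*

*(ii) For every $N\ge1$ and every two-stage filter with $N$ calls, even one that knows the family, some model in the family has*
$$\sup_{t,\,y_{1:t}}\mathbb E\|\hat\mu_t-\mu_t\|\ge c\,N^{-1/\gamma'}.$$
*This bound already holds for estimating the filter mean of one fixed $\pm1$-valued function in $H$.*

The upper bound has the supremum inside the expectation and the lower bounds have it outside, so $\gamma$ is sharp for both criteria. The kernel (1) is the product of modified Laplace kernels recommended in Connault's section 2.

Since $\gamma$ is unbounded as $\rho\to1$, assumptions (A5–8) support no universal polynomial rate for kernel filtering. Part (i) applies to any choice of basis, including the ideal singular-vector basis that motivates low-rank kernel filtering.

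Sharpness refers to the worst model in the class, and the constants of the family depend on $\gamma'$. Individual models can be much easier. For example, Connault's sufficient condition (A7') dominates every $A(x,\cdot)$ by a fixed multiple of one probability measure. Every filter then has a uniformly bounded density with respect to that measure. By (4) below, $n$ draws from it form a grid with expected approximation error $O(n^{-1/2})$ on each path. I do not claim that Connault's own algorithms attain the exponent $\gamma$.

### 3.3 Accuracy on average

The proof of Theorem 2 uses unlikely observation paths. The next result lets the model generate the data, and $\mathbb E$ now averages over the data too. Define

$$\chi=\inf_{g_0}\ \sup_x\int\frac{b(x,y)^2}{g_0(y)}\,\lambda(dy),\qquad \bar\gamma=2+\frac{\log\chi}{\log(1/\rho)},$$

where $g_0$ ranges over probability densities. The quantity $\log\chi$ is the order-two information radius of the measurement kernel (Sibson, 1969).

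**Theorem 3: Model-generated data**

*(i) Assume (A6–8). For $\epsilon\in(0,1/2)$, the window filter achieves $\sup_t\mathbb E\|\hat\mu_t-\mu_t\|\le\epsilon$ with number of calls and grid size at most $C\epsilon^{-\bar\gamma}\log^2(1/\epsilon)$. So does its simulation-only version when $E_y$ is finite. Moreover $\chi\le|E_y|$, and (L) implies $\chi\le(1+\beta)^2/4\beta$.*

*(ii) Let $g$ be a positive probability vector on $\mathbb Z_q$, $q\ge2$. Consider measurements that add noise with law $g$ to a $\mathbb Z_q$-valued component of the state. They have $\chi=q\|g\|_2^2$. Fix $0<\rho\le\|g\|_2$ and $0<\gamma'<\bar\gamma$. There are $c>0$ and a family of regular models with such measurements, kernel (1), rate $\rho$ and common constants, with the following property. Every two-stage filter with $N\ge1$ calls, and every filter with grid size $N$, has*
$$\sup_t\mathbb E\|\hat\mu_t-\mu_t\|\ge c\,N^{-1/\gamma'}$$
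*on some model of the family.*

Two choices of $g$ give sharp exponents for calls and grid sizes.

- Let $g$ approach a point mass. Then $\|g\|_2\to1$ and $\chi\to q$. Over regular models with $q$-valued observations, the exponent is therefore $2+\log q/\log(1/\rho)$ for every $\rho$.
- For an integer $\beta\ge2$, take $q=\beta+1$ and $g=(\frac12,\frac1{2\beta},\dots,\frac1{2\beta})$. Then (L) holds, $\|g\|_2>1/2$ and $\chi=(1+\beta)^2/4\beta$. The bound in (i) is therefore sharp under (L) when $\rho\le1/2$.

I have not determined the average-case exponent under (L) for all pairs $(\beta,\rho)$.

## 4 Example: a model with a short register and a long record

All the lower bounds come from one construction. Each shock spends $J$ periods in a *register*, where it can be observed. It is then copied, in whole or in part, to an unobserved *record*, which is occasionally erased. The kernel norm behaves like an $\ell^2$ norm on records. The filter forgets in this norm because its mass spreads over the extensions of each record. The observations nevertheless control where that mass goes.

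Fix an integer $J\ge1$, a finite set $\Xi$, and onto maps $\phi_i:\Xi\to\Sigma_i$ for $i\ge1$. A record of length $i$ is an element of $\Sigma_1\times\dots\times\Sigma_i$. Let $\mathcal R$ be the countable set of all records, including the empty one, and put $\delta=1/(2J)$.

The shocks $\xi_t$, $t>-J$, are independent and uniform on $\Xi$. The register is $S_t=(\xi_t,\dots,\xi_{t-J+1})$, with coordinates numbered $0,\dots,J-1$. The record starts empty and evolves by

$$R_t=\begin{cases}\emptyset&\text{with probability }\delta,\\ \big(R_{t-1},\ \phi_{|R_{t-1}|+1}(\xi_{t-J})\big)&\text{otherwise.}\end{cases}$$

The resets are independent of each other and of the shocks.

Two passive coordinates distinguish the members of the family. Fix functions $\theta:\mathcal R\to\mathbb R$ with $\|\theta\|_2\le1/2$, and $\omega:\mathcal R\to\{0,1\}$. At each date $t\ge1$, draw a sign $\sigma_t=\pm1$ with conditional mean $\theta(R_t)$, and set $\iota_t=\omega(R_t)$. Start from $\sigma_0=1$, $\iota_0=0$. Neither coordinate affects later transitions or any observation. The state is

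$$X_t=\big((S_t,\sigma_t),\ (R_t,\iota_t)\big).$$

Enumerate the values of the first pair by finitely many integers and those of the second pair by $\mathbb Z$, and use the kernel (1). On the finite set $E_y$, use the modified Laplace kernel for any enumeration.

We require each $b_y$ to be a positive function of a single coordinate of the register. The coordinate may depend on $y$. The likelihood of $y_{1:t}$ then factorizes over the shocks. Hence, given $y_{1:t}$ and $X_0$, the shocks $\xi_1,\dots,\xi_t$ are independent, with laws $\pi_1,\dots,\pi_t$ that do not depend on $X_0$. The resets keep their prior law and remain independent of the shocks.

**Lemma 2: Record models are regular**
*Suppose that for all $y_{1:t}$, all $i\ge0$ and all $0\le\tau\le t-J$,*
$$\prod_{j=1}^J\left\|\pi_{\tau+j}\circ\phi_{i+j}^{-1}\right\|_2\le\rho^J.\tag{2}$$
*Then the model is regular with rate $\rho$ and $\alpha=1$, and its constants do not depend on $\theta$ or $\omega$. Furthermore, $\|h\|_H\le5\|h\|_2$ for a function $h$ of $(r,\iota)$ alone, and $\|h\|_H\le8\|h\|_2$ for a function of $r$ alone.*

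The hidden chain is also uniformly ergodic. If a reset occurs at date $J$, the state at that date is independent of $X_0$.

## 5 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

### 5.1 Proofs of the upper bounds

Let $\hat\mu$ be the normalization of $\tilde\mu=\frac1m\sum_iW_i\delta_{x_i}$, where $W_i\ge0$ and the average weight is $\bar W$. Since $\tilde\mu=\bar W\hat\mu$ and $\|\hat\mu\|\le1$,

$$\|\hat\mu-\mu\|\le|\bar W-1|+\|\tilde\mu-\mu\|.\tag{3}$$

If $\bar W=0$, this holds for any probability measure $\hat\mu$. If the pairs $(W_i,x_i)$ are i.i.d. with $\mathbb EW=1$ and $\mathbb E[W\delta_x]=\mu$, taking variances gives

$$\mathbb E\|\hat\mu-\mu\|\le2\sqrt{\mathbb EW^2/m}.\tag{4}$$

Next, $\Phi_{y_{1:t}}(\mu)=\mu^pQ_t$, where $\mu^p$ is $\mu$ reweighted by the likelihood $p$ of (A7) and normalized. So (A8) alone gives

$$\|\Phi_{y_{1:t}}(\mu)-\Phi_{y_{1:t}}(\mu')\|\le2c_Q\rho^t.\tag{5}$$

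*Proof of Lemma 1.* For $\|f\|_H\le1$,
$$|\mu^pf-\mu'^pf|=\frac{\big|(\mu-\mu')\big(p\,(f-\mu'^pf)\big)\big|}{\mu p}\le(c_M+1)c_p\|\mu-\mu'\|.$$
Thus $\Phi_{y_{1:t}}$ is $C\rho^t$-Lipschitz, as in Connault's Lemma 17. By (4) and (L), each step of the particle filter makes an expected error of at most $2\sqrt{\beta/n}$. The telescoping sum of Del Moral and Guionnet (2001) gives the first claim. For the second, start the particle filter from $\nu$ at most $C\log(1/\epsilon)$ periods before $t$ and use (5). □

Theorem 1 needs a version of (4) that is uniform over a family of weights. We first record a covering bound, proved by the perceptron argument of Zhang (2002).

**Lemma 3: Covering the unit ball on a sample**
*Given $x_1,\dots,x_m$ and $\eta>0$, the unit ball of $H$ splits into at most $(2m+1)^{4/\eta^2}$ classes, within each of which $\max_i|f(x_i)-f'(x_i)|\le\eta$.*

*Proof.* Start from $g=0$. While $|f(x_i)-g(x_i)|>\eta/2$ for some $i$, add $\pm\frac\eta2k(x_i,\cdot)$ to $g$, with the sign of $f(x_i)-g(x_i)$. Each step lowers $\|f-g\|_H^2$ by more than $\eta^2/4$, so there are at most $4/\eta^2$ steps. Classify $f$ by the final $g$. □

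**Lemma 4: Uniform importance sampling**
*Let $\zeta_1,\dots,\zeta_m$, $m\ge3$, be i.i.d. with law $P$ and empirical law $P_m$, and let $x(\zeta)\in E_x$. Let $\mathcal W$ be a countable family of functions with $0\le W\le w_{\max}$ and $PW\le1$. Let $K\ge\log(2m+1)$. Suppose that, for every sample and every $\eta\in(0,1]$, $\mathcal W$ splits into at most $e^{K/\eta^2}$ classes, within each of which $W(\zeta_i)\le e^\eta W'(\zeta_i)$ for all $i$. Then*
$$\Delta:=\sup_{W\in\mathcal W}\Big(|(P_m-P)W|+\|(P_m-P)(W\delta_x)\|\Big)$$
*satisfies $\mathbb E\Delta\le C(u+u^2)$, where $u=\sqrt{Kw_{\max}/m}\,\log m$ and $C$ is universal.*

*Proof.* The argument is a self-bounding chaining estimate in the style of Srebro et al. (2010). Let $\mathcal G$ consist of the functions $Wf(x)$, where $W\in\mathcal W$ and either $\|f\|_H\le1$ or $f=1$. Then $\Delta\le2\sup_{G\in\mathcal G}|(P_m-P)G|$. Put
$$v^2=\sup_WP_mW^2\le w_{\max}(1+\Delta).$$

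Combine the assumed partition with that of Lemma 3. This splits $\mathcal G$ into at most $e^{6K/\eta^2}$ classes. Within a class, at every sample point,
$$|Wf-W'f'|\le(\eta+e^\eta-1)W\le3\eta W.$$
So the $L^2(P_m)$ covering numbers of $\mathcal G$ satisfy $\log\mathcal N(3\eta v)\le6K/\eta^2$.

The class $\mathcal G$ contains $0$ and has radius at most $v$. Dudley's entropy bound (Wainwright, 2019, chapter 5) says that its Rademacher average, given the sample, is at most
$$C\Big(s_0+m^{-1/2}\int_{s_0}^{2v}\sqrt{\log\mathcal N(s)}\,ds\Big)$$
for any $s_0\in(0,v]$. With $s_0=v/\sqrt m$, this is at most $Cv\sqrt{K/m}\,\log m$. Symmetrization and Jensen's inequality give $\mathbb E\Delta\le Cu\sqrt{1+\mathbb E\Delta}$. Since $\Delta$ is bounded, solving this inequality proves the lemma. □

*Proof of Theorem 1.* Let $L$ be the least integer with $2c_Q\rho^L\le\epsilon/2$. Then $L$ is of order $\log(1/\epsilon)$, and $\epsilon^{-2}\beta^L\le C\epsilon^{-\gamma}$.

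The window filter estimates $\Phi_{y_{t-d+1:t}}(\nu)$, where $d=\min(t,L)$. This measure equals $\mu_t$ when $t\le L$, and is within $\epsilon/2$ of $\mu_t$ otherwise, by (5). It remains to bound the sampling error over all windows of each length $d\le L$.

Rescale each $b_y$ to have infimum one. Then $1\le b_y\le\beta$ and $\|b_y\|_H\le c_b$. For a window $y=y_{1:d}$ and a simulated path $x_{0:L}$, put
$$W_y=\frac1{Z_y}\prod_{j=1}^db_{y_j}(x_j),\qquad Z_y=\mathbb E\prod_{j=1}^db_{y_j}(x_j)\in[1,\beta^L].$$
We have $W_y\le\beta^L$, $\mathbb EW_y=1$ and $\mathbb E[W_y\delta_{x_d}]=\Phi_y(\nu)$. Since $H$ is separable, the supremum over windows can be restricted to a countable family.

Classify windows by the sample values of each $b_{y_j}$, to within $\eta/2L$, and by $\log Z_y$, to within $\eta/2$. Because $b_{y_j}\ge1$, weights in the same class agree up to a factor $e^\eta$. By Lemma 3 the number of classes is at most
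$$(2m+1)^{16c_b^2L^3/\eta^2}\,\big(1+2L\eta^{-1}\log\beta\big).$$
Lemma 4 therefore applies with $K=CL^3\log m$ and $w_{\max}=\beta^L$.

Take $m=\lceil C_1\epsilon^{-2}\beta^LL^8\rceil$. Then $u\le C(1+\log C_1)^{3/2}C_1^{-1/2}\,\epsilon/L$. Use (3) and sum over the $L$ window lengths. For $C_1$ large, the expected supremum of the sampling error is at most $\epsilon/4$. The filter uses $m(L+1)\le C\epsilon^{-\gamma}L^9$ calls and at most as many grid points.

Now let $E_y$ be finite. Undo the rescaling and put $b_0=\inf b>0$. Let $\hat W_y$ be $W_y$ with the empirical frequencies $\hat b$ in its numerator. Its conditional mean given the path is $W_y$, and $\hat W_y\le b_0^{-L}$.

Call a path *good* if $|\hat b-b|\le b/L$ at each of its states and for each observation value. By Hoeffding's inequality, a path is bad with probability at most
$$p_0=2L|E_y|\exp(-2m'b_0^2/L^2).$$
On good paths, $\hat W_y\le e\beta^L$. There are at most $|E_y|^L$ windows of each length. So Lemma 4 applies to the weights $\hat W_y1_{\rm good}$, with $K=L\log|E_y|+\log(2m+1)$, and again gives $\epsilon/4$ for $C_1$ large.

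Inserting the indicator changes each of the two expectations in (3) by at most $b_0^{-L}p_0$. It changes the filter itself with probability at most $mp_0$. The extra error is thus at most $2(b_0^{-L}+m)p_0$. This is below $\epsilon/4$ when $m'=\lceil C_2L^3\rceil$ with $C_2$ large. The number of calls is then at most $C\epsilon^{-\gamma}L^{12}$. □

*Proof of Theorem 3(i).* Take the same $L$. Let $p_\nu(y)$ be the density of a window of length $d$ when the chain starts from $\nu$. By (A7), the density of the observed window is at most $c_pp_\nu(y)$, whatever the date.

By (4), the mean sampling error is at most $2c_pm^{-1/2}$ times
$$\int p_\nu(y)\sqrt{\mathbb EW_y^2}\,d\lambda^d=\int\Big(\mathbb E\prod_jb(x_j,y_j)^2\Big)^{1/2}d\lambda^d\le\Big(\mathbb E\prod_j\int\frac{b(x_j,y_j)^2}{g_0(y_j)}\lambda(dy_j)\Big)^{1/2}.$$
The last step is the Cauchy–Schwarz inequality, and $g_0$ is arbitrary. The left side is therefore at most $\chi^{L/2}$, and $m=\lceil C\epsilon^{-2}\chi^L\rceil$ suffices.

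For the simulation-only version, $\mathbb E[\hat b^2\mid x]\le b^2(1+1/(m'b_0))$. Taking $m'=\lceil L/b_0\rceil$ multiplies the second moment of each weight by at most $e$.

A uniform $g_0$ gives $\chi\le|E_y|$. Under (L), put $l(y)=\inf b_y$ and $I=\int l\,d\lambda$. From $(b-l)(\beta l-b)\ge0$ we get $b^2/l\le(1+\beta)b-\beta l$, as in the proof of Kantorovich's inequality. The choice $g_0=l/I$ then yields
$$\chi\le I(1+\beta-\beta I)\le(1+\beta)^2/4\beta.\qquad\square$$

### 5.2 Proof of Lemma 2

Constants here may depend on $J$, $\Xi$, $b$ and $\rho$, but not on $\theta$, $\omega$, $t$ or the data.

*The kernel.* The Toeplitz matrix $(e^{-|i-j|})_{i,j\in\mathbb Z}$ has its symbol between $\frac{e-1}{e+1}>0.46$ and $\frac{e+1}{e-1}$. So the space of the modified Laplace kernel on $\mathbb Z$ consists of the functions $c+h$ with $h\in\ell^2$. Its norm is equivalent to $|c|+\|h\|_2$, and $h$ has squared norm at most $\|h\|_2^2/(0.9\cdot0.46)$. On a finite set of integers the space contains every function, and $1$ has squared norm at most $10$.

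Taking the tensor product, $H$ consists of the functions
$$f=g(s,\sigma)+h(s,\sigma,r,\iota),\qquad h\in\ell^2,$$
with norm equivalent to $\|g\|_2+\|h\|_2$. The two stated norm bounds follow from $10/(0.9\cdot0.46)<25$ and $5\sqrt2<8$.

This space has constants and products. It contains the indicator of every point, so convergence in kernel norm implies pointwise convergence of probability vectors. By Scheffé's lemma, both are equivalent to weak convergence. The kernel on $E_y$ has the same three properties.

*(A5).* Predictive probabilities are bounded below and $E_y$ is finite, so $D\ge cI$. The conditional expectation operator is uniformly bounded and has rank at most $|E_y|$. Multiplying it by $D^{-1}$ gives $W$.

*(A6) and (A7).* Both $b_y$ and $p$ are functions of the register alone. Their $H$-norms are therefore at most $C$ times their suprema. At most $J$ observations involve the shocks in $S_0$, and the likelihood factorizes over shocks. Hence $\sup p/\inf p\le(\max b/\min b)^J$.

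*(A8).* Let $\|f\|_H\le1$ and $t\ge1$. Integrate out the passive coordinates:
$$\tilde f(s,r)=\sum_{\sigma=\pm1}\tfrac12(1+\sigma\theta(r))\,f(s,\sigma,r,\omega(r)).$$
Since $\|\theta\|_2\le1/2$, we have $\tilde f=\tilde g(s)+\tilde h(s,r)$ with $\|\tilde g\|_2+\|\tilde h\|_2\le C$.

Condition on $y_{1:t}$, $S_0=s$ and $R_0=r$. The record $R_t$ uses shocks up to date $t-J$, and $S_t$ uses later ones, so the two are independent. Therefore
$$Q_tf=(P_1\cdots P_tF)(r),\qquad F=\mathbb E\tilde f(S_t,\cdot),$$
where $F$ is a constant plus an $\ell^2$ function, both bounded by $C$, and
$$P_\tau(c+h)=c+\delta h(\emptyset)+(1-\delta)G_\tau h,\qquad G_\tau h(r)=\mathbb E\,h\big(r,\phi_{|r|+1}(\xi_{\tau-J})\big).$$
The function $F$ depends on $s$ only if $t<J$. The operator $P_\tau$ depends on $s$ only if $\tau\le J$.

Distinct records have disjoint sets of extensions by a given number of letters. By the Cauchy–Schwarz inequality, each $G_\tau$ is thus a contraction of $\ell^2(\mathcal R)$. For the same reason, (2) bounds by $\rho^J$ the norm of any product of $J$ consecutive $G_\tau$ with $\tau>J$.

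For $t\le J$ this gives $\|Q_tf\|_H\le C$. For $t>J$, write $P_{J+1}\cdots P_tF=c'+h'$. The constant $c'$ does not depend on $s$, and $\|h'\|_2\le C\rho^{t-2J}$. Hence
$$\|Q_tf-c'\|_H=\|P_1\cdots P_Jh'\|_H\le C\rho^t.$$
Differences of probability measures annihilate constants, so (A8) follows by duality. □

### 5.3 Proof of Theorem 2

Take $J$ large enough that $\Gamma:=\beta^J\ge5$. Let $\Xi=U\times V$, where $U$ has $n_1=\lceil\Gamma\rceil$ elements and $V$ is a vector space over $\mathbb F_2$ whose size satisfies
$$\rho^{-2J}\le n_2:=|V|<2\rho^{-2J}.$$
Let $\phi_i$ be the identity when $J$ divides $i$, and constant otherwise. The record thus keeps every $J$-th shock.

An observation is a pair $y=(j,F)$, with $0\le j<J$ and $F\subset\Xi$. Its probability is
$$b(x,(j,F))=\frac{\beta^{1[s_j\in F]}}{J\,2^{|\Xi|-1}(1+\beta)}.$$
These numbers sum to one and satisfy (L).

At most $J$ observations involve any one shock. Each atom of $\pi_\tau$ is therefore at most $\Gamma/(n_1n_2)\le1/n_2$, and $\|\pi_\tau\|_2\le n_2^{-1/2}\le\rho^J$. Among any $J$ consecutive maps $\phi_i$, one is the identity. So (2) holds and Lemma 2 applies. We fix $\omega=0$ and let $\theta$ index the family.

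The next lemma finds many filters that are large in different orthogonal directions. Its sets $F_z$ follow the block Hadamard design of Acharya et al. (2019). Put $\Lambda=\frac12(\beta/\rho^2)^J>1$.

**Lemma 5: Many orthogonal directions**
*Let $\ell\ge1$ and $t>\ell J$. There are $M\ge\Lambda^\ell$ observation paths $y^z$, as many orthonormal functions $\psi_z\in\ell^2(\mathcal R)$, and a number $a\ge\delta(\rho^J/12)^\ell$ such that, for every $\theta$, the corresponding filters satisfy*
$$\mu_t^z\,\psi_{z'}=a\,1[z=z'].$$

*Proof.* Let $\mathcal Z=U\times(V\setminus\{0\})$. For $z=(u,v)\in\mathcal Z$, define
$$F_z=\{(u,v'):v\cdot v'=0\},\qquad \varphi_z(u',v')=n_2^{-1/2}\,1[u'=u]\,(-1)^{v\cdot v'}.$$
The $\varphi_z$ are orthonormal in $\ell^2(\Xi)$ and orthogonal to all functions of $u'$ alone. Also $1_{F_z}=\frac121[u'=u]+\frac12\sqrt{n_2}\,\varphi_z$.

Let $\pi^z$ be the probability vector proportional to $1+(\Gamma-1)1_{F_z}$. Then $\pi^z\varphi_{z'}=a_0\,1[z=z']$, where
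$$a_0=\frac{\Gamma-1}{\sqrt{n_2}\,(2n_1+\Gamma-1)}\ge\frac{\Gamma-1}{\sqrt{n_2}\,(3\Gamma+1)}\ge\frac1{4\sqrt{n_2}}.$$

Now let $z=(z_1,\dots,z_\ell)\in\mathcal Z^\ell$ and put $\tau_i=t-(\ell-i+1)J\ge1$. Define
$$y^z_{\tau_i+j}=(j,F_{z_i})\qquad(1\le i\le\ell,\ 0\le j<J),$$
and set all other observations to the uninformative value $(0,\emptyset)$. All $J$ observations of block $i$ concern the shock $\xi_{\tau_i}$, so its posterior law is $\pi^{z_i}$.

The event $|R_t|=\ell J$ has posterior probability $\delta(1-\delta)^{\ell J}$. On that event, the shocks kept in the record are $\xi_{\tau_1},\dots,\xi_{\tau_\ell}$. Let $\psi_z$ equal $\varphi_{z_1}\otimes\dots\otimes\varphi_{z_\ell}$ on records of that length, and zero elsewhere. The stated identity holds with $a=\delta(1-\delta)^{\ell J}a_0^\ell$.

Finally, $(1-\delta)^J\ge1/2$, $8\sqrt{n_2}\le12\rho^{-J}$, and $|\mathcal Z|\ge n_1n_2/2\ge\Lambda$. □

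As $J\to\infty$,
$$\gamma_J:=\frac{\log\Lambda}{\log(12\rho^{-J})}\longrightarrow\gamma.$$
Fix $J$ with $\gamma_J\ge\gamma'$. Given $n$, let $\ell$ be the least integer with $\Lambda^\ell\ge2n$, and take $t=\ell J+1$. Then

$$M\ge2n,\qquad a\ge\delta\Lambda^{-\ell/\gamma_J}\ge\delta(2\Lambda n)^{-1/\gamma_J}\ge c\,n^{-1/\gamma'}.\tag{6}$$

*Proof of (i).* Take $\theta=0$. We use the classical trace argument for the width of an orthonormal system (see Pinkus, 1985).

Define $\Pi:H\to\mathbb R^M$ by $\Pi f=(\langle f,\psi_z\rangle_H)_z$. Its adjoint sends $(c_z)$ to $\sum_zc_z\psi_z$, so $\|\Pi\|\le8$ by Lemma 2. By Lemma 5, $\Pi\mu_t^z=ae_z$, where the $e_z$ are the unit vectors.

Let $P$ be the orthogonal projection onto the image under $\Pi$ of the span of the basis. It has rank at most $n$ and does not depend on $z$. On the path $y^z$,
$$\|\hat\mu_t-\mu_t^z\|\ge\frac a8\|(I-P)e_z\|_2\ge\frac a8\|(I-P)e_z\|_2^2.$$
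The average of the right side over $z$ is $\frac a8\operatorname{tr}(I-P)/M\ge a/16$. This holds for every realization of the basis. So some fixed $z$ has expected error at least $a/16$, and (6) concludes. □

*Proof of (ii).* Use (6) with $n=N$. We apply Le Cam's two-point method (see Tsybakov, 2009). Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the entire pre-data stage under $\theta=0$ and $\theta=\psi_z/2$.

Calls to $\nu$ and $B$ do not depend on $\theta$. A call to $A$ depends on it only through the sign drawn at the new record $r$. Given $r$, the Kullback–Leibler divergence between the two laws of that sign is
$$-\tfrac12\log\big(1-\psi_z(r)^2/4\big)\le\psi_z(r)^2/4.$$
Let $r_i$ be the records returned by the calls to $A$. The chain rule, which allows adaptive calls, gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\tfrac14\,\mathbb E_0\sum_i\psi_z(r_i)^2.$$

By Bessel's inequality, $\sum_z\psi_z(r)^2\le1$ for every $r$. So some $z$ has divergence at most $N/4M\le1/8$. By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_z$ are then at total variation distance at most $1/4$.

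On the path $y^z$, the filter mean of $\sigma_t$ is $\mu_t^z\theta$. It equals $0$ in the first model and $a/2$ in the second. The two mean absolute errors of any estimator therefore add up to at least $\frac34\cdot\frac a2$, and one of them is at least $3a/16$. The function $\sigma$ belongs to $H$. Applying this bound to the estimator $\langle\hat\mu_t,\sigma\rangle_H$ gives the statement in kernel norm. □

### 5.4 Proof of Theorem 3(ii)

We first compute $\chi$. A uniform $g_0$ gives $\chi\le q\|g\|_2^2$. Conversely, the average over $u\in\mathbb Z_q$ of $\sum_yg(y-u)^2/g_0(y)$ equals $q^{-1}\|g\|_2^2\sum_y1/g_0(y)$, which is at least $q\|g\|_2^2$.

In the model of section 4, take $\Xi=\mathbb Z_q\times V$ with
$$n_2:=|V|=\big\lceil(\|g\|_2/\rho)^{2J}\big\rceil.$$
Let $\phi_i$ be the identity when $J$ divides $i$, and the projection on $\mathbb Z_q$ otherwise. Let $Y_t$ be the first component of $\xi_t$ plus independent noise with law $g$. The observations are then independent and uniform.

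Each $\pi_\tau$ is a rearrangement of $g$ times the uniform law on $V$. The left side of (2) therefore equals
$$\|g\|_2^J\,n_2^{-1/2}\in[\rho^J/\sqrt2,\ \rho^J],$$
where the lower bound uses $\rho\le\|g\|_2$. So Lemma 2 applies. We fix $\theta=0$ and let $\omega$ index the family.

Let $t=(\ell+1)J$. Let $\mathcal R_\ell$ be the set of records of length $\ell J$. Its size is
$$M=(q^Jn_2)^\ell\ge(\chi/\rho^2)^{J\ell}.$$
Write $p_Y(r)$ for the posterior probability of $R_t=r$. For every observation path, the $\ell^2$ norm of $p_Y$ on $\mathcal R_\ell$ is the same number,
$$a=\delta(1-\delta)^{\ell J}\big(\|g\|_2^J\,n_2^{-1/2}\big)^\ell\ge\delta(\rho^J/3)^\ell.$$
By symmetry, $\mathbb E\,p_Y(r)^2=a^2/M$ for each $r\in\mathcal R_\ell$. So any set $O\subset\mathcal R_\ell$ that is independent of the data and has at least $M/2$ elements satisfies

$$\mathbb E\|p_Y1_O\|_2\ge a^{-1}\,\mathbb E\|p_Y1_O\|_2^2\ge a/2.\tag{7}$$

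Fix $J$ so large that $J\log(\chi/\rho^2)/\log(3\rho^{-J})\ge\gamma'$. Let $\ell$ be the least integer with $(\chi/\rho^2)^{J\ell}\ge2N$. As in (6), $M\ge2N$ and $a\ge cN^{-1/\gamma'}$. By Lemma 2 and duality, the kernel norm of a signed measure is at least one fifth of the $\ell^2$ norm of its marginal on $(r,\iota)$.

For a filter with grid size $N$, take $\omega=0$. Let $O$ consist of the records in $\mathcal R_\ell$ that appear in no grid point. The error is at least $\|p_Y1_O\|_2/5$, and by (7) its mean is at least $a/10$.

For a filter with $N$ calls, draw the values of $\omega$ on $\mathcal R_\ell$ as independent fair bits, and set $\omega=0$ elsewhere. Each call reveals at most one bit, and the data are independent of all of them. Let $O$ consist of the records in $\mathcal R_\ell$ whose bit was not revealed. Given the pre-data stage and the data, the bits on $O$ are still independent and fair.

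Flipping all these bits preserves their conditional law and leaves $\hat\mu_t$ unchanged. It moves the true filter by at least $\sqrt2\,\|p_Y1_O\|_2/5$. By the triangle inequality, the conditional mean error is at least half of that. By (7), the error averaged over $\omega$ is at least $\sqrt2\,a/20$. Some fixed $\omega$ therefore has mean error at least $cN^{-1/\gamma'}$. □
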